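# Common Learning and the Length of Iterated Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many agents privately observe jointly Gaussian signals about a parameter drawn from a finite set. The parameter moves the mean of each agent's signals but not their covariance. Dependence across agents and over time is unrestricted. When does the parameter become approximate common knowledge? Take one agent's estimate of the parameter, another's expectation of that estimate, an expectation of that expectation, and so on, and add up the standard deviations of the revisions. We show that common learning occurs if and only if the supremum of these sums tends to zero. The condition fails in standard models in which every agent learns. Agents with independent measurement errors do not commonly learn the drift of a random walk, and they commonly learn the mean of a long-memory process if and only if its Hurst exponent is below 3/4.

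Keywords: Common learning, common belief, iterated expectations, Gaussian signals.

JEL Classification Numbers: D82, D83.

## 1 Introduction

Several forecasters follow the same economy through their own noisy data, and each eventually becomes sure of its trend. Will the trend become approximate common knowledge among them? We give a necessary and sufficient condition for the case in which the data are jointly Gaussian and the parameter, drawn from a finite set, affects each agent's data only through its mean. There may be any finite number of agents. Signals may be infinite dimensional, nonstationary, partly public, and correlated in any way across agents and dates.

The question is due to Cripps, Ely, Mailath, and Samuelson (2006, 2008), henceforth CEMS. They observe that a joint investment with a large penalty for miscoordination requires common $q$-belief in the parameter for $q$ near one. They prove that individual learning implies such *common learning* when signals are finite and i.i.d. over time. They also give a counterexample with countably many signals, modeled on Rubinstein's (1989) electronic mail game. Neither result applies to the Gaussian time series used in most applied work on coordination, and neither identifies the quantity that decides the matter.

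In Gaussian models that quantity is a length. Start with an agent's least-squares estimate of the parameter. Replace it by some agent's expectation of it, replace the result by another agent's expectation, and continue, ending with the unconditional expectation. All expectations are computed under the true parameter. This traces a path in the space of random variables, and the size of a step is the standard deviation of the revision. The *squares* of the step sizes add up to the variance of the estimate, so individual learning says that the sum of squares vanishes. Proposition 1 shows that common learning says that the sum of the step sizes *themselves* vanishes, uniformly over the order in which agents are consulted.

The two conditions differ when information is almost, but not exactly, shared, because the path then consists of many small steps. This happens in familiar models. If agents observe a random walk with independent measurement errors, each learns its drift exponentially fast. Yet for every $q>2/3$, the probability that the drift is common $q$-belief is zero at all late dates. If they instead observe a stationary process with Hurst exponent $H\in[1/2,1)$, they commonly learn its mean if and only if $H<3/4$. Three agents may also fail to commonly learn when every pair of them succeeds.

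The characterization rests on a static result, Proposition 2. In any Gaussian information structure, the tightest bound on a linear statistic that can be common $q$-belief with high probability is proportional to the length of its iterated expectations, up to factors depending only on $q$ and the number of agents. The lower bound is an infection argument in the tradition of Carlsson and van Damme (1993). Its one-dimensional form underlies the comparison of public and private precision in Hellwig (2002) and Morris and Shin (2003).

The upper bound is the main contribution. It must control infinitely many iterated expectations at once, and the number at each order grows exponentially when there are three or more agents. Controlling each separately is not enough, since iterated belief is weaker than common belief (Morris, 1999). CEMS, building on Samet (1998), pass from expectations to common belief by a contraction argument. No uniform contraction is available here. We show instead that every short path of expectations has a short approximate description, and we run one statistical test for each description.

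Other work on common learning has mostly used discrete signals. Steiner and Stewart (2011) and Cripps, Ely, Mailath, and Samuelson (2013) show that communication and serial dependence can destroy it, and the latter paper gives sufficient conditions. Frick, Iijima, and Ishii (2023) find its speed for finite i.i.d. signals. Awaya and Krishna (2023) show that correlation can reduce common belief, and Cripps (2024) allows for incomplete identification. Closest in spirit are Rospuskova, Tamuz, and Zhang (2026). For binary signals on networks, they give separate necessary and sufficient conditions in terms of how much neighbors' information differs.

## 2 A Model of Gaussian Learning

### 2.1 Individual Learning

The agents are $\ell\in N=\{1,\dots,n\}$, with $n\ge2$. The parameter $\theta$ is drawn from a finite set $\Theta$ according to a common prior $p$ with full support. The signals form a countable family of real random variables, with sample space $Z$. At date $t=1,2,\dots$, agent $\ell$ has observed a subfamily $h_{\ell t}$, which grows with $t$ and generates the $\sigma$-algebra $\mathscr H_{\ell t}$. We write $P$ for the measure on $\Theta\times Z$ and $P^\theta$ for the measure conditional on $\theta$. Inclusions between events hold up to null sets.

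**Assumption 1 (Gaussian Signals)** *Under each $P^\theta$ the signals are jointly Gaussian. For each $\ell$ and $t$, the distributions of $h_{\ell t}$ under the different parameters have the same covariance and are mutually absolutely continuous.*

Absolute continuity is automatic if $h_{\ell t}$ is finite dimensional with nonsingular covariance. Covariances *between* agents may depend on $\theta$.

Fix the true parameter $\theta$. Let $V$ be the closed span in $L^2(P^\theta)$ of the centered signals, so that $\|v\|$ is the standard deviation of $v\in V$. Let $V_\ell$ be the closed span of the centered signals in $h_{\ell t}$. By the Cameron–Martin formula, agent $\ell$'s log-likelihood ratio of $\theta'\neq\theta$ against $\theta$ is

$$\Lambda-J/2,\qquad \Lambda\in V_\ell,\quad J=\|\Lambda\|^2. \tag{1}$$

For any signal observed by $\ell$, its covariance with $\Lambda$ is the change in its mean from $\theta$ to $\theta'$. In finite dimensions, with mean change $\mu$ and covariance $\Sigma$, we have $J=\mu^{\top}\Sigma^{-1}\mu$.

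When $J>0$, define the *estimate*

$$f^{\theta\theta'}_{\ell t}=\Lambda/J .$$

This is the generalized least-squares estimate on the scale that places $\theta$ at $0$ and $\theta'$ at $1$. Its standard deviation is $J^{-1/2}$. Agent $\ell$ *learns* $\theta$ if $P(\theta\mid\mathscr H_{\ell t})\to1$ in $P^\theta$-probability. By (1), this holds exactly when $J\to\infty$ for every $\theta'\ne\theta$.

### 2.2 Common Learning

For an event $F$, put

$$B^q_t(F)=\bigcap_{\ell\in N}\{P(F\mid\mathscr H_{\ell t})\ge q\},\qquad C^q_t(F)=\bigcap_{k\ge1}[B^q_t]^k(F).$$

On $C_t^q(F)$, the event $F$ is *common $q$-belief*.

**Definition 1 (CEMS)** *The agents* commonly learn *$\theta$ if $P^\theta(C^q_t(\theta))\to1$ for every $q<1$.*

Call $F$ *$q$-evident* if $F\subset B^q_t(F)$. Call it *$q$-evident under $P^\theta$* if this holds with beliefs computed from $P^\theta$.

**Lemma 1 (Monderer and Samet, 1989)** *$C^q_t(F)$ is the largest $q$-evident event contained in $B^q_t(F)$.*

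### 2.3 The Length of Iterated Expectations

Fix $t$. On $V$, the expectation $E_\ell=E^\theta[\,\cdot\mid\mathscr H_{\ell t}]$ is the orthogonal projection onto $V_\ell$. Given $\mathscr H_{\ell t}$, a variable $v\in V$ is normal with mean $E_\ell v$ and standard deviation $\|v-E_\ell v\|$. We add an outside observer, agent $0$, who sees nothing, so that $E_0=0$.

A *word* is a sequence $w=(w_1,\dots,w_K)$ with $K\ge1$, $w_K=0$, and all other letters in $N$. Given $f\in V$, it generates

$$f_0=f,\qquad f_k=E_{w_k}f_{k-1},\qquad d_k=f_{k-1}-f_k .$$

**Definition 2 (Length)** *The* length *of $f\in V$ is*

$$L(f)=\sup_{w}\sum_{k=1}^K\|d_k\|.$$

*Let $L_t(\theta)$ be the maximum of $L(f^{\theta\theta'}_{\ell t})$ over $\ell$ and $\theta'\neq\theta$, with $L_t(\theta)=\infty$ if some $J$ is zero.*

Every word satisfies $\sum_k\|d_k\|^2=\|f\|^2$, so $L(f)\ge\|f\|$. For an agent's estimate, equality holds when signals are public and when they are independent across agents given $\theta$. Between these extremes the length can be much larger. If two agents hold scalar signals with correlation $r\in[0,1)$, then $L(f)=\|f\|\sqrt{(1+r)/(1-r)}$.

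## 3 A Necessary and Sufficient Condition for Common Learning

### 3.1 The Characterization

**Proposition 1** *Under Assumption 1, the agents commonly learn $\theta$ if and only if $L_t(\theta)\to0$.*

We derive this from a result about a single date. Let $\Phi$ be the standard normal distribution function. For $f\in V$, let $R^q(f)$ be the infimum of the numbers $c$ for which $\{f\le c\}$ contains an event $F$ that is $q$-evident under $P^\theta$ and has $P^\theta(F)\ge q$.

**Proposition 2** *For every $f\in V$ and $q\in(1/2,1)$,*

$$\Phi^{-1}(q)\,L(f)\ \le\ R^q(f)\ \le\ 80n\sqrt{5n+\log\tfrac1{1-q}}\;L(f).$$

The constants do not depend on the number of signals or their covariances. Both are of order $\sqrt{\log(1/(1-q))}$ as $q\to1$.

**Remark 1 (Speed)** Suppose $L_t(\theta)\to0$, and let $q_t$ be the supremum of the $q$ with $P^\theta(C^q_t(\theta))\ge q$. Inequalities (11) and (12) below show that $\log(1/(1-q_t))$ is of exact order $L_t(\theta)^{-2}$. Length thus plays the role for common belief that the standard error plays for individual belief. ♦

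**Remark 2 (The role of normality)** The lower bound uses normality. The upper bound needs only that $V$ is a closed space of centered variables, invariant under each $E_j$, on which

$$E_j\exp(v-E_jv)\le\exp(\gamma^2\|v\|^2/2),\qquad j=0,\dots,n .$$

Rescaling the norm then multiplies the bound by $\gamma$. By Hoeffding's lemma, this covers linear functions of the empirical frequencies in the finite model of CEMS, with $\gamma^{-2}$ the smallest positive probability of a signal profile. ♦

### 3.2 Outline of the Proof

If $f\le c$ on an evident event, then on that event each agent's expectation of $f$ must lie below $c$ by a safety margin. The margins accumulate along any word, which gives the lower bound (Section 3.3). The upper bound has three steps.

STEP 1: If common belief in $\{f\le c\}$ fails, there is a chain of doubts leading to a realization with $f>c$. At each link, some agent gives probability more than $1-q$ to realizations at which belief fails at a lower order. We follow this chain at random. The final value of $f$ is a sum of innovations, one for each revision $d_k$.

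STEP 2: The word is not known in advance, and it may contain arbitrarily many tiny steps. Section 3.4 approximates its revisions at each precision $2^{-m}$ by the output of a finite program. Suitably weighted, the sizes and errors of these programs sum over *all* precisions to a multiple of $L(f)$.

STEP 3: We attach an exponential test to each difference between consecutive approximations. At each link, all the tests can be passed together with probability at least $q$. The chain of doubts can therefore be followed to its end while passing them. But passing them forces $f\le c$ (Section 3.5).

Approximation at successive precisions is the chaining method of Dudley (1967); Rakhlin, Sridharan, and Tewari (2015) give a version for martingales. The tests are mixtures of exponential martingales, as in Robbins (1970), that may lie dormant like the specialists of Freund, Schapire, Singer, and Warmuth (1997). Induction on the set of letters in a word is familiar from work on products of projections; see Güntürk and Thao (2019).

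### 3.3 Preliminary Results: Infection

**Lemma 2** *Let $q>1/2$, and let $F\subset\{f\le c\}$ be $q$-evident under $P^\theta$. For every word and every $k<K$,*

$$f_k\le c-\Phi^{-1}(q)\sum_{i\le k}\|d_i\|\quad\text{on }F. \tag{2}$$

*If $P^\theta(F)\ge q$, then (2) also holds for $k=K$.*

**Proof.** Let $c_k$ be the right side of (2), and suppose $f_{k-1}\le c_{k-1}$ on $F$. On $F$, agent $w_k$ gives $F$, and hence $\{f_{k-1}\le c_{k-1}\}$, probability at least $q$. For agent $0$ this is the hypothesis $P^\theta(F)\ge q$. The agent regards $f_{k-1}$ as normal with mean $f_k$ and standard deviation $\|d_k\|$. Hence $f_k+\Phi^{-1}(q)\|d_k\|\le c_{k-1}$ on $F$. ■

**Lemma 3** *Let $q>2/3$ and $C=C_t^q(\theta)$. Then $C$ is $(2-1/q)$-evident under $P^\theta$. On $C$, for every agent and every $\theta'\ne\theta$,*

$$\Lambda-\frac J2\le\log\frac{(1-q)\,p(\theta)}{q\,p(\theta')}. \tag{3}$$

**Proof.** By Lemma 1, on $C$ we have $P(\theta\mid\mathscr H_{\ell t})\ge q$, which gives (3). On $C$ we also have

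$$P(\theta\mid\mathscr H_{\ell t})\,P^\theta(C^c\mid\mathscr H_{\ell t})\le P(C^c\mid\mathscr H_{\ell t})\le1-q .$$

Thus $P^\theta(C^c\mid\mathscr H_{\ell t})\le(1-q)/q$. ■

### 3.4 Preliminary Results: Short Paths Have Short Descriptions

This section uses only Hilbert space geometry. Fix $f$ with $L(f)\le1$.

**Patterns.** A *pattern* is a finite list of *terms*, $\pi=((G_1,v_1),\dots,(G_r,v_r))$, with $G_i\subset N$ and $v_i\in V$. To read it against a word $w$, put $k_0=0$ and let $k_i$ be the first position after $k_{i-1}$ whose letter is not in $G_i$. If all these positions exist, $\pi$ *fits* $w$. Its *output* $\pi(w)\in V^K$ then has $v_i$ in position $k_i$ and zero elsewhere.

**Programs.** For $G\subset N$ and $\tau>0$, define the closed convex set

$$Q(G,\tau)=\{x\in V:\ \|x-E_jx\|\le\tau\text{ for all }j\in G\}.$$

These are the variables that every member of $G$ knows to within $\tau$.

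An *instruction* is a triple $(G,a,j)$ with $G\subset N$, $a\in\{0,1,\dots\}$, and $j\in N\cup\{0\}$. Its *size* is $a+1$. A *program* is a finite list of instructions, and its size is the sum of theirs. There are at most $A^S$ programs of size $S$, where $A=2^{n+1}(n+1)$.

At *level* $m\ge0$, with $\delta=2^{-m}$, a program produces a pattern as follows. A register $x$ starts at $f$. The instruction $(G,a,j)$ does three things:

1. For $i=1,\dots,a$ in turn, it replaces $x$ by the nearest point of $Q(G,2^{1-i}\delta)$.
2. It appends the term $(G,x-E_jx)$ to the pattern.
3. It replaces $x$ by $E_jx$.

The resulting pattern depends on the program and the level, but not on any word.

**Lemma 4** *For every word $w$ and every $m\ge0$, there is a program whose level-$m$ pattern $\pi_m$ fits $w$ and places its last term at position $K$. The programs can be chosen so that their sizes $S_m$ and errors $D_m=\sum_k\|d_k-\pi_m(w)_k\|^2$ satisfy*

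$$\sum_{m\ge0}2^{-m}S_m\le16n,\qquad\sum_{m\ge0}2^mD_m\le16n, \tag{4}$$

*and $D_m=0$ for all large $m$.*

**Proof.** For an interval $I$ of positions, write $|I|=\sum_{k\in I}\|d_k\|$ for its length.

*Blocks and rounds.* The positions $1,\dots,K-1$ form a *block* with *alphabet* $N$. We cut any block with nonempty alphabet $G$, from the left, into *rounds*. A round ends as soon as every letter of $G$ has occurred in it. What is left at the end is the *remainder*.

Deleting the last position of a round, whose letter is $j$, leaves its *inner block*, with alphabet $G\setminus\{j\}$. The remainder misses some $j\in G$, and we make it a block with alphabet $G\setminus\{j\}$. We continue recursively. Blocks with empty alphabet are empty.

Every block uses only letters of its alphabet and is followed by a letter outside it. Blocks whose alphabets have equal size are disjoint. Summing over all blocks $B$ and all rounds $R$ therefore gives

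$$\sum_B|B|\le n,\qquad\sum_R|R|\le n. \tag{5}$$

During a round $R$ of a block with alphabet $G$, the path visits $V_j$ for every $j\in G$. Hence

$$\text{if }|R|\le\tau,\text{ the path lies in }Q(G,\tau)\text{ at the start of }R. \tag{6}$$

*The program.* Fix $m$ and $\delta=2^{-m}$. We *scan* a block by taking its rounds in order. If a round is longer than $\delta$, we scan its inner block and *keep* its last position. At the first round of length at most $\delta$, we *skip* everything from the start of that round to the end of the block. If there is no such round, we scan the remainder. We apply this to the initial block and keep position $K$.

By induction on the recursion, every scanned block is followed by a kept position. So every skipped run is followed by a kept position, whose letter is outside the alphabet of the block in question.

The program has one instruction for each kept position $k$. If no skipped run immediately precedes $k$, the instruction is $(\varnothing,0,w_k)$. Otherwise the run is the end of a block $B$ with some alphabet $G$, and the instruction is $(G,a,w_k)$. Here $a$ is the largest integer

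$$i\le1+\lceil\log_2^+(|B|/\delta)\rceil \tag{7}$$

for which $B$ has a round of length at most $2^{1-i}\delta$. The pattern fits $w$, and its terms fall exactly at the kept positions.

*The size.* Let $M_m$ be the number of kept positions. Each, other than $K$, ends a round longer than $2^{-m}$. For $0\le\lambda\le1$,

$$\sum_m2^{-m}\mathbf 1\{2^{-m}<\lambda\}\le2\lambda,\qquad\sum_m2^{-m}\log_2^+(2^m\lambda)\le4\lambda .$$

So (5) gives $\sum_m2^{-m}M_m\le2+2n$. By (7), $S_m\le3M_m+\sum_B\log_2^+(2^m|B|)$. Hence $\sum_m2^{-m}S_m\le6+10n\le16n$.

*The error.* Run the program alongside the true path. Within a skipped run, regard the $i$th nearest-point projection as taking place at the start of the block's first round of length at most $2^{1-i}\delta$. This timing does not affect the output. Let $e$ be the current point of the path minus the register, so that initially $e=0$. It changes in three ways.

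- At a nearest-point projection, the path is in the target set by (6). Thus $\|e\|$ does not increase.
- At a kept position with letter $j$, the output error is $e-E_je$, and $e$ becomes $E_je$. Thus $\|e\|^2$ falls by exactly the squared output error.
- At a skipped position $k$ with letter $j\in G$, the output error is $d_k$, and $e$ becomes $e-d_k$. Let $Q(G,\tau_k)$ be the target of the latest projection, which contains $x$. Since $\langle f_{k-1},d_k\rangle=\|d_k\|^2$ and $d_k\perp V_j$,

$$\|e-d_k\|^2=\|e\|^2-\|d_k\|^2+2\langle x-E_jx,d_k\rangle\le\|e\|^2-\|d_k\|^2+2\tau_k\|d_k\|.$$

Adding these changes gives

$$D_m\le2\sum_{k\text{ skipped}}\tau_k\|d_k\|. \tag{8}$$

For $k\in B$, let $\rho_B(k)$ be the least length of a round of $B$ that starts at or before $k$, or $\infty$ if there is none. This does not depend on $m$. If $k$ is in the run skipped at the end of $B$, then $\rho_B(k)\le\delta$. If the number of projections made so far in that run has reached the bound in (7), then $\tau_k|B|\le\delta^2$. If it has not, no round of length at most $\tau_k/2$ has yet started, so $\tau_k\le2\rho_B(k)$. Therefore

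$$D_m\le2\cdot4^{-m}M_m+4\sum_B\ \sum_{k\in B:\ \rho_B(k)\le2^{-m}}\rho_B(k)\|d_k\| .$$

For any $\rho\ge0$, we have $\sum_m2^m\rho\,\mathbf 1\{\rho\le2^{-m}\}\le2$. With (5), this gives

$$\sum_m2^mD_m\le2(2+2n)+8n\le16n.$$

Finally, for large $m$ every skipped run begins with a round of length zero. The path is then in $\bigcap_{j\in G}V_j$ and does not move for the rest of the block. So $D_m=0$ by (8). ■

Let $\pi_{-1}$ be the empty pattern, with $S_{-1}=0$ and $D_{-1}=\sum_k\|d_k\|^2\le1$.

**Lemma 5** *For $m\ge0$ and $S\ge1$ there is a set $\mathscr P(m,S)$ of at most $(8A)^S$ patterns, each with at most $S$ terms, with the following property. For every word $w$ with $S_m+S_{m-1}=S$, some member of $\mathscr P(m,S)$ fits $w$ and has output $\pi_m(w)-\pi_{m-1}(w)$.*

**Proof.** For $m=0$, use $\pi_0$. For $m\ge1$, merge the two patterns, creating a term at each position used by either. The set in this term is the intersection of the sets in the two patterns' next unread terms. The first letter outside this intersection is exactly the next position that either pattern uses. The vector in the term is the difference of the two outputs there.

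The merged pattern is determined by the two programs and by a string of at most $S$ symbols, each recording whether a position is used by the first pattern, the second, or both. As $w$ varies, there are at most $(S+1)A^S4^S\le(8A)^S$ possibilities. ■

### 3.5 Proof of Proposition 2

Since $f_K=0$, Lemma 2 with $k=K$ gives the lower bound.

For the upper bound, the cases $L(f)=0$ and $L(f)=\infty$ are trivial, so we scale $f$ to have $L(f)=1$. Put

$$\varepsilon=1-q,\qquad\kappa=\frac{\varepsilon}{2^n+1},\qquad b=\sqrt{\log(16A/\kappa)},\qquad c=80nb .$$

Because $16A(2^n+1)\le2^{3n+6}\le e^{5n}$, we have $1\le b^2\le5n+\log(1/\varepsilon)$. It suffices to show that $R^q(f)\le c$.

**The event $F$.** For $j\in N$, let $\Gamma_j(\zeta,\cdot)$ be a regular version of $P^\theta(\,\cdot\mid\mathscr H_{jt})$ at the realization $\zeta\in Z$. Define

$$F^0=\{f\le c\},\qquad F^{r+1}=\{\zeta\in F^r:\ \Gamma_j(\zeta,F^r)\ge q\text{ for all }j\in N\}.$$

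By continuity of measures, $F=\bigcap_rF^r$ is $q$-evident under $P^\theta$. We must show that $P^\theta(F)\ge q$.

The *rank* of $\zeta\notin F$ is the least $r$ with $\zeta\notin F^r$. Rank zero means $f(\zeta)>c$. If the rank is positive, some $\Gamma_j(\zeta,\cdot)$ puts probability more than $\varepsilon$ on realizations of lower rank. Let $j(\zeta)$ be the first such agent, and put $j(\zeta)=1$ at all other realizations.

**The chain of doubts.** Put $j_0=0$ and draw $\zeta_0$ from $P^\theta$. For $s\ge1$, put $j_s=j(\zeta_{s-1})$ and draw $\zeta_s$ from $\Gamma_{j_s}(\zeta_{s-1},\cdot)$. Each $\Gamma_j$ preserves $P^\theta$, so the law of $\zeta_s$ is at most $n^sP^\theta$. The chain thus avoids any fixed null set. We use only countably many elements of $V$ and linear relations among them, so the choice of versions is immaterial.

Define the *innovation* $\xi_s(v)=(v-E_{j_s}v)(\zeta_s)$. Given $\zeta_0,\dots,\zeta_{s-1}$, it is centered normal with variance at most $\|v\|^2$. Hence $\exp(\xi_s(v)-\|v\|^2/2)$ has conditional mean at most one.

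Consider the word $w^s=(j_s,j_{s-1},\dots,j_0)$, whose position $k$ corresponds to step $s+1-k$. A draw from $\Gamma_j$ leaves the variables in $V_j$ unchanged. So $f(\zeta_s)=d_1(\zeta_s)+f_1(\zeta_{s-1})$ for $s\ge1$, and iterating gives

$$f(\zeta_s)=\sum_{k=1}^{s+1}\xi_{s+1-k}(d_k), \tag{9}$$

where the $d_k$ are the revisions along $w^s$.

**The tests.** For each $m$ and $S$, multiply all vectors in each member of $\mathscr P(m,S)$ by $b2^m$. Call the result a *test*, and give it the weight $\alpha=2^{-m-1}(16A)^{-S}$. By Lemma 5, the weights of all tests sum to at most one.

For any pattern $\pi$ with $r$ terms that fits $w^s$, define

$$W_s(\pi)=\kappa^r\exp\sum_{i=1}^r\Big(\xi_{s+1-k_i}(v_i)-\tfrac12\|v_i\|^2\Big).$$

For nonempty $\pi$, put $W_s(\pi)=0$ if $\pi$ does not fit or if $s=-1$. The empty pattern always has $W_s=1$. If $\pi$ consists of $(G,v)$ followed by $\pi'$, then

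$$W_s(\pi)=\begin{cases}W_{s-1}(\pi),&j_s\in G,\\[2pt] \kappa\,e^{\xi_s(v)-\|v\|^2/2}\,W_{s-1}(\pi'),&j_s\notin G.\end{cases}$$

A *tail* of a pattern is obtained by deleting zero or more initial terms. For $G\subset N$, let

$$\Psi_s(G)=\sum_{\text{tests }\pi}\alpha(\pi)\sum_{\pi'}W_s(\pi'),$$

where $\pi'$ ranges over the nonempty tails of $\pi$ whose first set is $G$. Call step $s$ *safe* if $\Psi_s(G)\le1$ for every $G$. Step $-1$ is safe.

Suppose step $s-1$ is safe. If $j_s\in G$, then $\Psi_s(G)=\Psi_{s-1}(G)\le1$. Deleting the first term maps the nonempty tails of a test one-to-one into its tails. So the conditional expectation of $\sum_{G\not\ni j_s}\Psi_s(G)$ is at most

$$\kappa\Big(1+\sum_G\Psi_{s-1}(G)\Big)\le\kappa(1+2^n)=\varepsilon .$$

By Markov's inequality,

$$\Pr(\text{step }s\text{ is not safe}\mid\zeta_0,\dots,\zeta_{s-1})\le\varepsilon\quad\text{whenever step }s-1\text{ is safe}. \tag{10}$$

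**At a safe step, $f\le c$.** Suppose step $s\ge0$ is safe. Apply Lemmas 4 and 5 to $w^s$, and write $u_m=\pi_m(w^s)-\pi_{m-1}(w^s)$. The corresponding test satisfies $\alpha W_s\le1$. Also $\sum_k\|u_{m,k}\|^2\le2(D_m+D_{m-1})$. Taking logarithms and dividing by $b2^m$ gives

$$\sum_k\xi_{s+1-k}(u_{m,k})\le\frac{(m+1)\log2}{b\,2^m}+b\,2^{-m}(S_m+S_{m-1})+b\,2^m(D_m+D_{m-1}).$$

We sum over $m$ up to a level at which $D_m=0$. By (9), the left sides add up to $f(\zeta_s)$. By (4),

$$f(\zeta_s)\le b\,(3+24n+48n+1)\le c .$$

**$F$ is likely.** Suppose $P^\theta(F^c)>\varepsilon$. By (10), with positive probability step $0$ is safe and $\zeta_0\notin F$. Let $r$ be the least rank that occurs with positive probability at a safe step. We have just seen that $r\neq0$.

From a safe step of rank $r$, the next realization has lower rank with probability more than $\varepsilon$. By (10), the next step is unsafe with probability at most $\varepsilon$. So a lower rank occurs at a safe step with positive probability, a contradiction. ■

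### 3.6 Proof of Proposition 1

Write $L_t=L_t(\theta)$.

**Necessity.** Take $q>2/3$ so close to one that the right side of (3) is negative for all $\theta'$. Suppose $P^\theta(C_t^q(\theta))\ge q$. Then (3) shows that every $J$ is positive and that every estimate is at most $1/2$ on $C_t^q(\theta)$. Since $q\ge2-1/q$, Lemma 3 and Proposition 2 give

$$\Phi^{-1}(2-1/q)\,L_t\le1/2 . \tag{11}$$

Under common learning, this holds for all large $t$. Letting $q\to1$ shows that $L_t\to0$.

**Sufficiency.** Fix $q\in(0,1)$, and put $M=n|\Theta|$ and $\varepsilon=(1-q)/M$. If $L_t\to0$, then for all large $t$,

$$80n\sqrt{5n+\log(1/\varepsilon)}\;L_t<\tfrac14\qquad\text{and}\qquad e^{-1/(4L_t^2)}\le\varepsilon\,p(\theta). \tag{12}$$

There are at most $M-1$ estimates. For each, Proposition 2 supplies an event on which that estimate is at most $1/4$. Under $P^\theta$, this event is $(1-\varepsilon)$-evident and has probability at least $1-\varepsilon$. The intersection $F_t$ of these events has both properties with $1-(M-1)\varepsilon$ in place of $1-\varepsilon$.

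On $F_t$, each log-likelihood ratio (1) is at most $-J/4\le-1/(4L_t^2)$. By (12), every agent then gives $\theta$ probability at least $1-\varepsilon$. By Bayes' rule, every agent gives $\{\theta\}\times F_t$ probability at least $(1-\varepsilon)(1-(M-1)\varepsilon)\ge q$.

Lemma 1 now yields $\{\theta\}\times F_t\subset C^q_t(\theta)$, so $P^\theta(C^q_t(\theta))\ge q$ for all large $t$. Since $q$ is arbitrary and $C_t^q(\theta)$ shrinks as $q$ rises, the agents commonly learn $\theta$. ■

## 4 Applications and Counterexamples

### 4.1 Signals That Are Independent over Time

**Proposition 3** *Under Assumption 1, suppose signal profiles are i.i.d. over time given the parameter, each agent observes his own signals dated $1,\dots,t$, and each agent learns $\theta$. Then $L_t(\theta)=L_1(\theta)/\sqrt t$.*

*(i) If $L_1(\theta)<\infty$, the agents commonly learn $\theta$. This is the case if each period's signals are finite dimensional.*

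*(ii) If $L_1(\theta)=\infty$, then $P^\theta(C^q_t(\theta))=0$ for every $t\ge1$ and $q>2/3$.*

**Proof.** The date-$t$ estimate is an average of $t$ independent one-period estimates, and expectations act period by period. This gives the formula for $L_t$, and Proposition 1 gives the first claim in (i).

For (ii), take an estimate $f$ of infinite length. By Lemma 3, it is bounded above on $C^q_t(\theta)$ and Lemma 2 applies. The right side of (2) can be made arbitrarily negative while $\|f_k\|\le\|f\|$. So the event is null.

It remains to show that length is finite in finite dimensions. This is known (see Güntürk and Thao, 2019), and we include a proof. Call $\sum\|d_k\|^2$ the *energy* of a path. We show by induction on $|G|$ that a path with letters in $G$ has length at most a constant times the square root of its energy.

By the induction hypothesis, this holds for each round and for the remainder, with some constant $c_1$. Let $r_i$ be the distance from the path to $\bigcap_{j\in G}V_j$ after $i-1$ rounds. The $i$th round $R_i$ has energy $r_i^2-r_{i+1}^2$. By (6) and the equivalence of norms in finite dimensions,

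$$r_i\le c_2|R_i|\le c_1c_2\,(r_i^2-r_{i+1}^2)^{1/2}.$$

So the $r_i$ decrease geometrically, and the total length, which is at most $c_1\sum_ir_i$, is at most a constant times $r_1$. If there is at least one round, the same display bounds $r_1$ by a constant times the square root of the energy. This completes the induction. Since energy never exceeds $\|f\|^2$, the length is finite. ■

### 4.2 A Common Process Observed with Error

Let agent $\ell$ observe

$$z_{\ell s}=y_s+e_{\ell s},\qquad s=1,\dots,t .$$

The errors $e_{\ell s}$ are independent standard normals, independent of $\theta$ and $y$. Given $\theta$, the process $y$ is Gaussian, with covariance that does not depend on $\theta$. Let $\Sigma$ be the covariance matrix of one agent's observations and $\bar\lambda$ its largest eigenvalue. Let $\mu\ne0$ be the change in their mean from $\theta$ to $\theta'$, with Euclidean norm $|\mu|$.

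**Proposition 4** *In this model, for any $n\ge2$, the estimate $f=f_{\ell t}^{\theta\theta'}$ satisfies*

$$\frac{|\mu|}{J}\ \le\ L(f)\ \le\ 4\sqrt{1+\log_2\bar\lambda}\ \frac{|\mu|}{J}.$$

**Proof.** Use an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_i\ge1$. In this basis the centered observations $x_{\ell i}$ are independent across $i$. They have variance $\lambda_i$ and correlation $r_i=1-1/\lambda_i$ across agents. Also $f=J^{-1}\sum_i\mu_i\lambda_i^{-1}x_{\ell i}$.

A letter that repeats the current agent causes no revision. At the $k$th change of agent within $N$, the revision has size $\sigma_k$, where

$$\sigma_k^2=J^{-2}\sum_i\mu_i^2\lambda_i^{-2}(1+r_i)\,r_i^{2k-2}.$$

Let $u_k=(\mu_i\lambda_i^{-1}r_i^{k-1})_i$. Then $|u_k|\le J\sigma_k\le\sqrt2\,|u_k|$ and $\sum_ku_k=\mu$. The triangle inequality gives

$$\sum_k\sigma_k\ge|\mu|/J, \tag{13}$$

which proves the lower bound.

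For the upper bound, let a superscript $(a)$ restrict a vector to the coordinates with $2^a\le\lambda_i<2^{a+1}$. Then $|u_k^{(a)}|\le2^{-a}(1-2^{-a-1})^{k-1}|\mu^{(a)}|$, and these bounds sum over $k$ to $2|\mu^{(a)}|$. There are at most $1+\log_2\bar\lambda$ groups of coordinates. By Cauchy–Schwarz,

$$\sum_k\sigma_k\le2\sqrt2\,\sqrt{1+\log_2\bar\lambda}\ |\mu|/J.$$

The final step, to agent $0$, adds at most $J^{-1/2}\le|\mu|/J$. ■

In the examples, $\Theta\subset\mathbb R$ and $\Delta=|\theta'-\theta|$.

**Example 1 (A random walk)** Let $y_0=0$ and $y_s=y_{s-1}+\theta+\nu_s$, where the $\nu_s$ are i.i.d. $N(0,v)$ with $v>0$. An agent knows at least his last signal and has no more information about $\theta$ than the walk itself contains. Hence

$$\frac{\Delta^2t^2}{vt+1}\le J\le\frac{\Delta^2t}{v}.$$

Each agent therefore learns the drift at an exponential rate. But $|\mu|^2\ge\Delta^2t^3/3$, so

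$$L_t(\theta)\ge|\mu|/J\ge v\sqrt{t/3}\,/\Delta\to\infty,$$

and common learning fails.

In fact, for every $q>2/3$ we have $P^\theta(C_t^q(\theta))=0$ at all large $t$. By (3), $f\le1$ on $C_t^q(\theta)$ once $t$ is large. Let two agents alternate. For large $t$, (2) and (13) give $f_k\le-1$ on $C_t^q(\theta)$ for all large $k$. Since every $r_i<1$, we have $\|f_k\|\to0$, so the event is null.

Here the agents agree closely about the walk's path. But an agent who has seen an unusual path expects the others to have seen one almost as unusual, and so doubts are not corrected as they pass from one agent to the next.

**Example 2 (Long memory)** Let $y_s=\theta+\nu_s$, where $\nu$ is centered and stationary. Suppose its spectral density on $[-\pi,\pi]$ lies between two positive multiples of $|x|^{1-2H}$, with $H\in[1/2,1)$. The spectral density of an agent's signals then has the same property.

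In this case $J$ is of exact order $t^{2-2H}$ (cf. Adenstedt, 1974). To verify this, write

$$J=\Delta^2\sup_{a\neq0}\frac{(\sum_sa_s)^2}{a^\top\Sigma a}.$$

The kernel $\chi(x)=\sum_{s\le t}e^{isx}$ satisfies $|\chi(x)|\le\min\{t,\pi/|x|\}$. Hence $\int|\chi|^2|x|^\gamma dx=O(t^{1-\gamma})$ for $|\gamma|<1$. Taking $a$ constant and $\gamma=1-2H$ gives the lower bound on $J$. Parseval's identity and Cauchy–Schwarz, with $\gamma=2H-1$, give $(\sum_sa_s)^2\le O(t^{2-2H})\,a^\top\Sigma a$, which is the upper bound.

Now $|\mu|=\Delta\sqrt t$ and $\bar\lambda\le\operatorname{tr}\Sigma=O(t)$. By Proposition 4, $L_t(\theta)$ lies between positive multiples of $t^{2H-3/2}$ and $t^{2H-3/2}\sqrt{\log t}$. Thus *each agent learns $\theta$ for every $H<1$, but the agents commonly learn it if and only if $H<3/4$.*

**Example 3 (Many indicators)** In each period, let agent $\ell$ observe $\theta+i\nu^i_s+e^i_{\ell s}$ for every $i=1,2,\dots$, where all the $\nu$ and $e$ are independent standard normals. For one period, $J=\Delta^2\sum_i(1+i^2)^{-1}<\infty$, so Assumption 1 holds. The derivation of (13) applies with $\lambda_i=1+i^2$ and $|\mu|=\infty$. Hence case (ii) of Proposition 3 occurs.

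### 4.3 Three Agents

Common learning by a group cannot be checked pair by pair. Let $y$ be the random walk of Example 1. Three sources report $y_s+e^i_s$, for $i=1,2,3$, with independent standard normal errors. Agent $\ell\in\{1,2,3\}$ reads the two sources other than $\ell$.

*Every pair commonly learns $\theta$.* Two agents share one source. Given that source, the covariance matrix of $(y_1,\dots,y_t)$ is at most the identity. In its eigenbasis, the parts of the two remaining sources that the shared source does not explain have correlation at most $1/2$. So along any word in these two agents, the projection of $f$ on the shared source stays fixed until the last step, and the norm of the rest at least halves at each change of agent. The length for the pair is thus at most $3\|f\|$, which tends to zero.

*The three agents do not.* Let $f$ be agent 1's estimate, and let $g$ be the centered sum of the first $t$ reports of source 2. Every agent reads some source, so $\|g-E_jg\|\le\sqrt{2t}$ for all $j\in N$. By (1) and $J\le\Delta^2t/v$,

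$$|\langle f,g\rangle|=\frac{\Delta\,t(t+1)}{2J}\ge\frac{vt}{2\Delta}.$$

The $3t$ centered reports are linearly independent, so $V_1\cap V_2\cap V_3=\{0\}$. Along the letters $1,2,3,1,2,3,\dots$, the proof of Proposition 3 then shows that $f_k\to0$. Therefore

$$|\langle f,g\rangle|=\Big|\sum_k\langle d_k,\,g-E_{w_k}g\rangle\Big|\le\sqrt{2t}\,L(f).$$

Hence $L_t(\theta)\to\infty$, and by Proposition 1 the three agents do not commonly learn $\theta$.
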